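\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\tr}{tr}

\title{Certificate-Competitive Stochastic Cutting Planes\\ for Data-Driven Integer Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the exact minimization of a sum of $N$ convex losses over a set of binary vectors in dimension $p$, in the oracle model that charges only for evaluations of individual losses. Suppose that some unknown $C$ linear cuts exclude every non-optimal solution with margin $\gamma$, and let $\Delta$ be the initial optimality gap. Given $C$ and $\gamma$, our stochastic cutting-plane algorithm finds an optimal solution with high probability using $C\cdot\poly(p,\log N,\log(2+\Delta/\gamma))$ passes over the data. It locates its cuts with random batches whose size is $C^2$ times a polynomial in the same quantities, and it needs no concentration assumption on the data. Each batch is evaluated at $2^{O(p\log p)}$ points, so the passes dominate the cost only when $N$ is exponential in $p$. We show that an additive cost of $2^{\Omega(p/\log p)}$ is unavoidable in such a guarantee, and that the linear dependence on $C$ is optimal. In contrast, deterministic algorithms, and randomized algorithms that make only full passes, need $N\cdot 2^{\Omega(\sqrt p)}$ evaluations for $C=O(\sqrt p)$ and every $N$.
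\end{abstract}

\section{Introduction}

The cutting-plane (outer approximation) method of \citet{dg} and \citet{fl} is a standard tool for convex problems with integer variables. In data-driven applications the problem often has the form
\begin{equation}\label{eq:problem}
f^*=\min_{z\in\cZ}f(z),\qquad f(z)=\sum_{i=1}^N f_i(z),
\end{equation}
where $\cZ\subset\R^p$ is finite and $f_i$ is the convex loss of the $i$th sample. The method minimizes a piecewise linear lower model over $\cZ$, adds the tangent of $f$ at the minimizer, and repeats. Every tangent costs one pass over the data.

\citet{bl} proposed computing each cut from a fresh random batch. Under a concentration assumption, their theorem gives an $\epsilon$-optimal solution with a batch size that grows like $\epsilon^{-2}$, and it bounds the expected number of cuts by $(e-1)|\cZ|+1$. They note that far fewer cuts are needed in practice, and in their experiments small batches often recover the exact optimum of the full-data problem. This raises a question that worst-case bounds cannot answer. When few cuts suffice for an instance, can sampling solve it exactly with few passes?

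We show that it can, if the batches are used to \emph{locate} the cuts. Our benchmark is the size $C$ of a certificate: a set of cuts, chosen with full knowledge of the data, that excludes all non-optimal solutions with a margin $\gamma$. Let $\Delta$ be the initial optimality gap and $D=O(\log(2+\Delta/\gamma))$ the number of bits of accuracy required. For $\cZ\subseteq\{0,1\}^p$ and constant failure probability, our results are as follows.

\begin{enumerate}
\item Given $C$ and $\gamma$, a randomized algorithm solves \eqref{eq:problem} exactly with
\begin{equation}\label{eq:headline}
C\cdot\big(N+2^{O(p\log p)}\big)\cdot\poly(p,\log N,D)
\end{equation}
evaluations of individual losses. Its batches have size $C^2\poly(p,\log N,D)$. The data are arbitrary, and a single sample may decide the optimum.

\item With batches larger by a factor of $O(\sqrt N)$, the algorithm also competes with multicut certificates, which keep a separate model for each sample. Here the cut points of the certificate must come from a prescribed finite set, such as $\cZ$.

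\item Both randomization and access to individual samples are necessary. Without either one, $N\cdot2^{\Omega(\sqrt p)}$ evaluations are needed for $C=O(\sqrt p)$ and $D=O(\log(Np))$, however large $N$ is.

\item Neither term of \eqref{eq:headline} can be removed. In the worst case $\Omega(CN)$ evaluations are needed, and $2^{O(p\log p)}$ cannot be replaced by $2^{o(p/\log p)}$.
\end{enumerate}

Thus, for sufficiently large data sets, sampling brings the cost of finding a certificate within a factor $\poly(p,\log N,D)$ of the cost of $C$ passes. These are results on oracle complexity. Computation with stored cuts is not charged, and our algorithm stores a multicut model whose size grows with $N$. We make no claim about running time and report no experiments.

\subsection{Structure}
Section~\ref{sec:form} defines the model and the certificates. Section~\ref{sec:alg} presents the algorithm and its guarantees, and Section~\ref{sec:lower} presents the lower bounds. The longer proofs are in the appendices.

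\subsection{Literature}
Sampled cuts have a long history in stochastic programming, including stochastic decomposition \citep{hs} and importance sampling within Benders decomposition \citep{inf}. More recent schemes avoid solving every scenario in every iteration \citep{os,bcpp}. The multicut model is due to \citet{bir}, and the selection of strong cuts goes back to \citet{mw}. We are not aware of an earlier result that bounds the number of passes by the size of the best certificate.

For convex integer optimization, \citet{bow} study optimality certificates. \citet{bo} and \citet{bjkm} show that the worst-case number of oracle calls is exponential in the number of integer variables. The sample sizes needed for approximate solutions are studied by \citet{ksh} and \citet{czmb}. Those bounds are polynomial in the inverse accuracy, while ours are polylogarithmic. For continuous finite sums, \citet{ws} prove a polynomial gap between deterministic and randomized algorithms.

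Our method is closest to the algorithms of \citet{cl} for linear and integer programs with many constraints. We borrow from them both the reweighting of violators and the $\sqrt N$ sample augmented by violators. Their analysis uses a small subset of constraints that determines the optimum. A sum need not have such a subset, and Lemma~\ref{lem:rank} takes its place. We also use control variates \citep{jz}, sampling with $\ell_1$ well-conditioned bases \citep{ddhkm}, the Occam argument of \citet{behw}, and a trace bound on rank of the kind discussed by \citet{alon}. The counting in Lemma~\ref{lem:avg} resembles an argument of \citet{hmst} for unions of sets. Our hard instances adapt the rectangle bound for set disjointness of \citet{bfs}.

\section{Problem Formulation and Examples}\label{sec:form}

We write $[N]=\{1,\dots,N\}$ and $a_+=\max\{a,0\}$, and consider Problem~\eqref{eq:problem} under two assumptions.

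\begin{assumption}[Convexity]\label{as:conv}
Each $f_i$ is convex on $\conv\cZ$. An \emph{evaluation} of sample $i$ at $x\in\conv\cZ$ returns an affine function $\ell_{i,x}$ such that $\ell_{i,x}\le f_i$ on $\conv\cZ$ and $\ell_{i,x}(x)=f_i(x)$. These functions are part of the instance, so a repeated evaluation gives the same answer.
\end{assumption}

\begin{assumption}[Finiteness]\label{as:fin}
The set $\cZ$ is known and finite. So is a set $\cX$ of candidate cut points, with $\cZ\subseteq\cX\subseteq\conv\cZ$.
\end{assumption}

The cost of an algorithm is its number of evaluations. A \emph{pass} at $x$ evaluates all $N$ samples at $x$ and yields the cut $\ell_x=\sum_i\ell_{i,x}$. Passes at a nonempty set $K\subseteq\cX$ give the single-cut and multicut models
\[
A_K(z)=\max_{x\in K}\sum_{i=1}^N\ell_{i,x}(z),\qquad
M_K(z)=\sum_{i=1}^N\max_{x\in K}\ell_{i,x}(z),
\]
which satisfy $A_K\le M_K\le f$. We fix a starting point $z_0\in\cZ$ and call $\Delta=f(z_0)-\min_{\cZ}\ell_{z_0}$ the initial gap.

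\subsection{Data-Driven Examples}
Empirical risk minimization over integer parameters with a subdifferentiable convex loss has this form. So does the sample average approximation of the stochastic knapsack problem considered by \citet{bl}. Continuous variables that belong to a single sample can be absorbed into $f_i$. This covers two-stage problems with a bounded integer first stage and complete linear recourse, where one evaluation solves one scenario subproblem.

Continuous variables shared by all samples are covered only through a grid. Our bounds on passes and batch sizes depend polylogarithmically on the number of grid points, but the cost of evaluating a batch depends polynomially on it. Objectives that are not sums are not covered.

\subsection{Certificates}

\begin{definition}
Let $\epsilon\ge0$ and $\gamma>0$. A function $\varphi$ with $\varphi\le f$ on $\conv\cZ$ is an \emph{$(\epsilon,\gamma)$-certificate} if
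\[
\varphi(z)\ge f^*+\gamma\qquad\text{for every }z\in\cZ\text{ with }f(z)>f^*+\epsilon .
\]
It is a \emph{single-cut} or \emph{multicut} certificate of size $C$ if $\varphi=A_K$ or $\varphi=M_K$, respectively, for some $K\subseteq\cX$ with $|K|\le C$. It is a \emph{linear} certificate of size $C$ if it is a maximum of $C$ arbitrary affine functions.
\end{definition}

For example, suppose that the classical method stops after $C$ cuts and that all minimizers of its last master problem are optimal. Its cuts then form a single-cut $(0,\gamma)$-certificate with $\cX=\cZ$, for some $\gamma>0$.

A linear certificate need not consist of tangents. The next lemma, proved in Appendix~\ref{app:avg}, lets us replace it by tangents at points of a set that depends only on $\cZ$.

\begin{lemma}\label{lem:avg}
Let $\cZ\subseteq\{0,\dots,R\}^p$ with $R\ge1$, and let $q=O(p\log(2Rp))$ be the least positive integer with $2^q\ge(Rq+1)^p$. Let $\cX$ consist of the averages of at most $q$ points of $\cZ$, with repetition allowed, so that $|\cX|\le q2^q$. If $\emptyset\ne\mathcal G\subseteq\cZ$ and $f\ge\lambda$ on $\conv\mathcal G$, then there is $K\subseteq\cX$ with $|K|\le1+2q\ln|\cZ|$ and $A_K\ge\lambda$ on $\mathcal G$.
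\end{lemma}

\section{Stochastic Cut Selection and Theoretical Results}\label{sec:alg}

The algorithm takes an integer $1\le C\le|\cX|$, a margin $\gamma>0$, a failure probability $\delta\in(0,1/2]$ and a growth factor $\rho\ge2$. It performs bisection on a level $\lambda$. For each level it maintains a set $K$ of cut points and a set $W\subseteq\cZ$ of solutions that have not been excluded, and it tries to empty $W$ in a sequence of rounds.

At the start of a round we freeze the model of each sample and the distance to the level:
\begin{equation}\label{eq:freeze}
\mu_i(z)=\max_{x\in K}\ell_{i,x}(z),\qquad s(z)=\lambda-\sum_{i=1}^N\mu_i(z).
\end{equation}
The algorithm ensures that $s\ge\gamma/2$ on $W$. Call $K'\subseteq\cX$ \emph{admissible} if $1\le|K'|\le C$. For admissible $K'$ and $z\in W$, define
\[
u_i(K',z)=\frac{\big(\max_{x\in K'}\ell_{i,x}(z)-\mu_i(z)\big)_+}{s(z)}.
\]
Then
\begin{equation}\label{eq:gain}
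\lambda-M_{K\cup K'}(z)=s(z)\Big(1-\sum_i u_i(K',z)\Big),\qquad
u_i(K',z)\le u_i(\{z\},z)=\frac{f_i(z)-\mu_i(z)}{s(z)}.
\end{equation}
So $\sum_iu_i(K',z)$ is the fraction of the distance that passes at $K'$ would close. A small batch cannot estimate this sum, because a few terms may dominate it. Given weights $w_i>0$, however, it can estimate the truncated sum
\[
G(K',z)=\sum_{i=1}^N\min\{u_i(K',z),w_i\}.
\]
A \emph{batch} consists of $n'=\lceil\beta\|w\|_1\rceil$ independent indices $i_1,\dots,i_{n'}$, drawn with probabilities proportional to $w$. We evaluate these samples at every point of $\cX$. This gives, for all $K'$ and $z$ at once, the unbiased estimate
\[
\widehat G(K',z)=\frac{\|w\|_1}{n'}\sum_{h=1}^{n'}\min\Big\{\frac{u_{i_h}(K',z)}{w_{i_h}},1\Big\}.
\]

Truncation can only understate a gain, so a large estimate can be trusted. The difficulty is to choose weights of small total mass that do not hide the gain of the unknown certificate. We learn the weights from passes at random points $z_1,\dots,z_r$ of $W$, called \emph{probes}. At each probe we increase the weights of the samples that are truncated there. We then add a multiple of the sensitivities
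\begin{equation}\label{eq:sens}
\sigma_i=\max\{|y_i|:y\in V,\ \|y\|_1\le1\},\qquad
V=\operatorname{span}\big\{(\mu_i(z_j))_{i\in[N]}:j\in[r]\big\}\subseteq\R^N,
\end{equation}
which are computed from the stored cuts. Algorithms~\ref{alg:test} and~\ref{alg:main} give the details, with the parameters
\begin{gather*}
D=\lceil\log_2(4+2\Delta/\gamma)\rceil,\quad T=\lceil96D\ln(12D|\cZ|)\rceil,\quad
\kappa=\lceil\log_2(4N)\rceil,\quad J=81\kappa(p+1),\\
r=\big\lceil2JC+8C\ln|\cX|+8\ln(2DT/\delta)\big\rceil,\qquad
\beta=48\ln\big(2DT(r+1)|\cX|^{C+1}/\delta\big).
\end{gather*}

\begin{algorithm}[ht]
\caption{Level test.}\label{alg:test}
\begin{algorithmic}[1]
\Procedure{Test}{$\lambda$}
\State $K\gets\{z_0\}$, \ $W\gets\{z\in\cZ:M_K(z)\le\lambda-\gamma/2\}$
\For{rounds $1,\dots,T$}
  \State \textbf{if} $W=\emptyset$ \textbf{then return} true
  \State Freeze $\mu_i$ and $s$ as in \eqref{eq:freeze}, and set $w_i\gets\rho/N$ for all $i$
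  \For{$j=1,\dots,r$}
    \State Draw a batch, and delete from $W$ every $z$ with $\widehat G(\{z\},z)\ge2$\label{ln:screen}
    \State \textbf{if} $W=\emptyset$ \textbf{then return} true
    \State Draw the probe $z_j$ uniformly from $W$, and make a pass at $z_j$
    \State $w_i\gets\rho w_i$ for every $i$ with $u_i(\{z_j\},z_j)>w_i$\label{ln:grow}
  \EndFor
  \State $w_i\gets w_i+8\sqrt J\,\sigma_i$ for all $i$, with $\sigma_i$ as in \eqref{eq:sens}\label{ln:sens}
  \State Draw a batch, and choose an admissible $K'$ maximizing $|\{j:\widehat G(K',z_j)\ge1/8\}|$\label{ln:select}
  \State Make a pass at each point of $K'$, and set $K\gets K\cup K'$
  \State Delete from $W$ every $z$ with $M_K(z)>\lambda-\gamma/2$
\EndFor
\State \textbf{return} true if $W=\emptyset$, and false otherwise
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Stochastic cut selection.}\label{alg:main}
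\begin{algorithmic}[1]
\State Make a pass at $z_0$, and set $\lambda^-\gets\min_{\cZ}\ell_{z_0}$, \ $\lambda^+\gets f(z_0)+2\gamma$
\For{$D$ iterations}
  \State $\lambda\gets(\lambda^-+\lambda^+)/2$
  \State \textbf{if} \Call{Test}{$\lambda$} \textbf{then} $\lambda^-\gets\lambda$ \textbf{else} $\lambda^+\gets\lambda$
\EndFor
\State \textbf{return} the best point $\hat z$ among $z_0$ and all probes, and the bound $\hat v=\lambda^--\gamma/2$
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical Guarantees}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:conv} and~\ref{as:fin} hold, and put $L=\ln(pND|\cX|/\delta)$. Algorithm~\ref{alg:main} makes $O(CpL^2D^2)$ passes and draws $O(CpL^2D^2)$ batches. With probability at least $1-\delta$, every batch has size at most
\[
n=O\big(C^2pL^2(\rho+\sqrt{pL})\big),
\]
the number of evaluations is $O\big(CpL^2D^2(N+n|\cX|)\big)$, and the following hold.
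\begin{enumerate}
\item[(i)] $f(\hat z)\le f^*+\epsilon$ for every $\epsilon\ge0$ for which a single-cut $(\epsilon,\gamma)$-certificate of size $C$ exists.
\item[(ii)] $\min_{\cZ}A_{K^*}-\gamma\le\hat v\le f^*$ for every admissible $K^*$.
\end{enumerate}
If $\rho\ge\sqrt N$, then (i) also holds for multicut certificates, and (ii) also holds with $M_{K^*}$ in place of $A_{K^*}$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. With $\epsilon=0$, part (i) gives an exact optimum of the full-data problem. Part (ii) assumes no certificate. It says that the reported bound is within $\gamma$ of the best bound that any $C$ cuts at points of $\cX$ can prove. Since this bound is valid with high probability for every $C$, one can double $C$ until the reported gap $f(\hat z)-\hat v$ is acceptable.

The choice $\rho=2$ gives batches polylogarithmic in $N$, and the choice $\rho=\max\{2,\sqrt N\}$ gives the stronger multicut benchmark. The reason small batches suffice in the first case is geometric. For a fixed cut point $x$, the vectors $(\ell_{i,x}(z))_{i\in[N]}$ lie in a subspace of dimension at most $p+1$ as $z$ varies. Once the sensitivities have accounted for the current model, this prevents the gain of the cut from hiding in a different group of samples at each probe.

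For integer vectors, the restriction to tangents at prescribed points can be removed.

\begin{corollary}\label{cor:linear}
Let $\cZ\subseteq\{0,\dots,R\}^p$ with $R\ge1$, and let Assumption~\ref{as:conv} hold. There are a polynomial $\Pi=\poly(p,\log(2R),\log N,D,\log(1/\delta))$ and an algorithm which, given $C$, $\gamma$ and $\delta$, has the following properties with probability at least $1-\delta$. It makes at most $C\Pi$ passes, uses batches of size at most $C^2\Pi$, and makes at most
\[
C\big(N+(2Rp)^{O(p)}\big)\Pi
\]
evaluations. It returns an $\epsilon$-optimal solution whenever a linear $(\epsilon,\gamma)$-certificate of size $C$ exists.
\end{corollary}

\begin{proof}
Take $q$ and $\cX$ from Lemma~\ref{lem:avg}, and let $a_1,\dots,a_C$ be the affine pieces of the certificate. Apply the lemma with $\lambda=f^*+\gamma$ to each nonempty set $\{z\in\cZ:a_c(z)\ge\lambda\}$. The union of the resulting sets gives a single-cut certificate of size $C'=\min\{|\cX|,C\lfloor1+2q\ln|\cZ|\rfloor\}$. (If all the sets are empty, any cut is a certificate.) Now use Theorem~\ref{thm:main} with $C'$ and $\rho=2$, noting that $\ln|\cX|=O(q)$ and $C'^2|\cX|\le|\cX|^3=(2Rp)^{O(p)}$.
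\end{proof}

\section{Lower Bounds}\label{sec:lower}

In this section algorithms may evaluate samples anywhere in $\conv\cZ$, may use unlimited computation, and know $C$ and $\gamma$.

\subsection{The Role of Sampling}
The hard instances use the cardinality constraint familiar from sparse regression.

\begin{theorem}\label{thm:lower}
Let $p$ be even, $2\le k\le p/2$ and $N\ge1$. Put
\[
\cZ=\Big\{z\in\{0,1\}^p:\sum_vz_v=k\Big\},\qquad \eta=(k+1)e^{-p/(2k+2)}.
\]
Consider the instances that have a linear $(0,1/k)$-certificate of size $k+1$ and satisfy $\Delta\le Np^2$. Suppose that an algorithm makes at most $Q$ evaluations on each of them and returns an optimal solution with probability at least $2/3$.
\begin{enumerate}
\item[(a)] If the algorithm makes only passes, then $Q\ge N/\big(2(2^{-k}+\eta)\big)$.
\item[(b)] If it is deterministic, then $Q\ge N/\big(2(k^2+1)(2^{-k}+\eta)\big)$.
\item[(c)] In all cases, $Q\ge\frac14\min\{N2^k,1/\eta\}$.
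\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. For $k=\lfloor\sqrt p\rfloor$, parts (a) and (b) give $Q\ge N\cdot2^{\Omega(\sqrt p)}$. On the same class, with $N=p^{cp}$ for a sufficiently large constant $c$, Corollary~\ref{cor:linear} needs only $N\poly(p)$ evaluations. Random sampling therefore saves a factor exponential in $\sqrt p$.

Part (c) shows that a large additive term is necessary. Suppose that an algorithm achieved \eqref{eq:headline} with some $E(p)\le2^p$ in place of $2^{O(p\log p)}$. Take $N=\lceil E(p)\rceil$. On the class above, $C$, $\log N$ and $D$ are all $O(p)$, so $Q\le Np^a$ for a constant $a$ independent of $k$. For $k=\lceil(a+1)\log_2p\rceil$ and large $p$, part (c) forces $Np^a\ge1/(4\eta)$. Hence $E(p)\ge2^{\Omega(p/\log p)}$.

\subsection{The Number of Passes}

\begin{proposition}
Let $\cZ\subseteq\{0,1\}^p$ have $C+1\ge2$ points. Consider the instances with a linear $(0,1)$-certificate of size $C$ and $\Delta\le Np$. An algorithm that solves each of them with probability at least $2/3$ needs at least $N(C+1)/6$ evaluations in the worst case.
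\end{proposition}

\begin{proof}
For $z\in\cZ$, the function $a_z(x)=1-\|x-z\|_1$ is affine on $[0,1]^p$, with values in $[1-p,1]$. Choose $(i^*,z^*)$ uniformly from $[N]\times\cZ$. Let $f_{i^*}=\max_{z\ne z^*}a_z$, and let $f_i=\max_za_z$ for $i\ne i^*$. Then $f(z^*)\le N-1$, while $f=N$ elsewhere on $\cZ$. The functions $Na_z$ with $z\ne z^*$ form the certificate.

Let $z(x)$ be an $\ell_1$-nearest point of $\cZ$ to $x$, chosen by a fixed rule. The evaluation $(i,x)$ returns $a_{z(x)}$ unless $(i,z(x))=(i^*,z^*)$. Fix the random bits, and run the algorithm for at most $Q$ evaluations on the answers $a_{z(x)}$. The true run differs from this one with probability at most $Q/(N(C+1))$, and this run outputs $z^*$ with probability at most $1/2$. Hence $Q/(N(C+1))\ge1/6$.
\end{proof}

\section{Conclusions}
In the oracle model, random batches can locate cuts well enough to match any linear certificate for a convex finite sum over binary vectors. The number of passes exceeds the size of the certificate by a factor polynomial in $p$, $\log N$ and the number of bits of accuracy. Deterministic algorithms and algorithms that make only full passes cannot achieve the corresponding bound on evaluations. The price is an exponential search on each batch, and a nearly exponential additive cost is unavoidable.

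We leave three questions open: whether the multicut model can be compressed to a size independent of $N$, whether shared continuous variables can be handled without a grid, and whether batches of order $\sqrt N$ are needed against multicut certificates.

\begin{thebibliography}{99}\small
\bibitem[Alon(2009)]{alon} N. Alon. Perturbed identity matrices have high rank: proof and applications. \emph{Combin. Probab. Comput.} 18, 2009.
\bibitem[Babai et~al.(1986)]{bfs} L. Babai, P. Frankl, J. Simon. Complexity classes in communication complexity theory. \emph{FOCS}, 1986.
\bibitem[Baes et~al.(2016)]{bow} M. Baes, T. Oertel, R. Weismantel. Duality for mixed-integer convex minimization. \emph{Math. Program.} 158, 2016.
\bibitem[Basu et~al.(2023)]{bjkm} A. Basu, H. Jiang, P. Kerger, M. Molinaro. Information complexity of mixed-integer convex optimization. arXiv:2308.11153, 2023.
\bibitem[Basu and Oertel(2017)]{bo} A. Basu, T. Oertel. Centerpoints: a link between optimization and convex geometry. \emph{SIAM J. Optim.} 27, 2017.
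\bibitem[Bertsimas et~al.(2023)]{bcpp} D. Bertsimas, R. Cory-Wright, J. Pauphilet, P. Petridis. A stochastic Benders decomposition scheme for large-scale stochastic network design. Preprint, 2023.
\bibitem[Bertsimas and Li(2021)]{bl} D. Bertsimas, M. L. Li. Stochastic cutting planes for data-driven optimization. arXiv:2103.02506, 2021.
\bibitem[Birge and Louveaux(1988)]{bir} J. R. Birge, F. V. Louveaux. A multicut algorithm for two-stage stochastic linear programs. \emph{European J. Oper. Res.} 34, 1988.
\bibitem[Blumer et~al.(1987)]{behw} A. Blumer, A. Ehrenfeucht, D. Haussler, M. K. Warmuth. Occam's razor. \emph{Inform. Process. Lett.} 24, 1987.
\bibitem[Cheng et~al.(2026)]{czmb} H. Cheng, Y. Zheng, M. Molinaro, A. Basu. Sample complexity of stochastic optimization with integer variables. arXiv:2605.07239, 2026.
\bibitem[Clarkson(1995)]{cl} K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. \emph{J. ACM} 42, 1995.
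\bibitem[Dasgupta et~al.(2009)]{ddhkm} A. Dasgupta, P. Drineas, B. Harb, R. Kumar, M. W. Mahoney. Sampling algorithms and coresets for $\ell_p$ regression. \emph{SIAM J. Comput.} 38, 2009.
\bibitem[de~Oliveira and Sagastiz\'abal(2014)]{os} W. de Oliveira, C. Sagastiz\'abal. Level bundle methods for oracles with on-demand accuracy. \emph{Optim. Methods Softw.} 29, 2014.
\bibitem[Duran and Grossmann(1986)]{dg} M. A. Duran, I. E. Grossmann. An outer-approximation algorithm for a class of mixed-integer nonlinear programs. \emph{Math. Program.} 36, 1986.
\bibitem[Fletcher and Leyffer(1994)]{fl} R. Fletcher, S. Leyffer. Solving mixed integer nonlinear programs by outer approximation. \emph{Math. Program.} 66, 1994.
\bibitem[Higle and Sen(1991)]{hs} J. L. Higle, S. Sen. Stochastic decomposition: an algorithm for two-stage linear programs with recourse. \emph{Math. Oper. Res.} 16, 1991.
\bibitem[Hunter et~al.(2024)]{hmst} Z. Hunter, A. Milojevi\'c, B. Sudakov, I. Tomon. Disjoint pairs in set systems and combinatorics of low rank matrices. arXiv:2411.13510, 2024.
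\bibitem[Infanger(1992)]{inf} G. Infanger. Monte Carlo (importance) sampling within a Benders decomposition algorithm for stochastic linear programs. \emph{Ann. Oper. Res.} 39, 1992.
\bibitem[Johnson and Zhang(2013)]{jz} R. Johnson, T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. \emph{NIPS}, 2013.
\bibitem[Kleywegt et~al.(2002)]{ksh} A. J. Kleywegt, A. Shapiro, T. Homem-de-Mello. The sample average approximation method for stochastic discrete optimization. \emph{SIAM J. Optim.} 12, 2002.
\bibitem[Magnanti and Wong(1981)]{mw} T. L. Magnanti, R. T. Wong. Accelerating Benders decomposition: algorithmic enhancement and model selection criteria. \emph{Oper. Res.} 29, 1981.
\bibitem[Woodworth and Srebro(2016)]{ws} B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. \emph{NIPS}, 2016.
\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:avg}}\label{app:avg}

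For $x\in\cX$ let $\mathcal G_x=\{z\in\mathcal G:\ell_x(z)\ge\lambda\}$, and put $g=\max_{x\in\cX}|\mathcal G_x|$. We show that $g\ge|\mathcal G|/(2q)$.

Consider a multiset of $t$ points of $\mathcal G$ with sum $y$, where $1\le t\le q$. Its average $x=y/t$ lies in $\cX\cap\conv\mathcal G$, so $\ell_x(x)=f(x)\ge\lambda$. Since $\ell_x$ is affine, the multiset contains a point of $\mathcal G_x$. Given $y$, there are at most $g$ choices for this point, and each choice determines the sum of the remaining $t-1$ points. By induction, at most $g^t$ multisets of size $t$ have any given sum.

There are at least $|\mathcal G|^q/q!$ multisets of size $q$, and their sums lie in $\{0,\dots,Rq\}^p$. Therefore
\[
(|\mathcal G|/q)^q\le|\mathcal G|^q/q!\le(Rq+1)^pg^q\le(2g)^q,
\]
as claimed.

The same argument applies to every nonempty subset of $\mathcal G$. So we can repeatedly choose a cut that reaches $\lambda$ on at least a $1/(2q)$ fraction of the remaining points. After $\lfloor1+2q\ln|\cZ|\rfloor$ steps no point remains.\qed

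\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

There are at most $DT$ rounds in total, at most $r+1$ batches in each round, and at most $|\cX|^C$ admissible sets.

\subsection{Proof of Concentration}

Associate the threshold $\theta=2$ with the batches of line~\ref{ln:screen}, and $\theta=1/8$ with those of line~\ref{ln:select}. Call a batch \emph{accurate} if, for all admissible $K'$ and all $z$ that belonged to $W$ at the start of the round,
\begin{equation}\label{eq:accurate}
G(K',z)\ge2\theta\ \Longrightarrow\ \widehat G(K',z)\ge\theta,\qquad
\widehat G(K',z)\ge\theta\ \Longrightarrow\ G(K',z)>\theta/2.
\end{equation}

For a given round, let $W_0$ be the set $W$ at its start, and put
\[
B(K')=\Big\{z\in W_0:\sum_iu_i(K',z)\ge1/16\Big\}.
\]
These sets do not depend on the weights, so they are determined at the start of the round. Let $\xi_j(K')$ be the indicator of the event that probe $j$ is drawn, that $|W|\ge|W_0|/2$ at that moment, and that $z_j\in B(K')$. Call the round \emph{representative} if, for all admissible $K'$,
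\begin{equation}\label{eq:repr}
\sum_{j=1}^r\xi_j(K')\ge r/2\ \Longrightarrow\ |B(K')|\ge|W_0|/8.
\end{equation}

\begin{lemma}\label{lem:event}
With probability at least $1-\delta$, all batches are accurate and all rounds are representative.
\end{lemma}

\begin{proof}
Condition on the history before a batch, and fix $K'$ and $z$. Put $\beta'=n'/\|w\|_1\ge\beta$. Then $X=\beta'\widehat G(K',z)$ is a sum of independent variables in $[0,1]$ with mean $\beta'G(K',z)$. The Chernoff bounds give
\[
\P(X\le\E X/2)\le e^{-\E X/8},\qquad \P(X\ge2a)\le e^{-a/3}\quad\text{for }a\ge\E X.
\]
If $G\ge2\theta$, then \eqref{eq:accurate} fails with probability at most $e^{-\beta\theta/4}$. If $G\le\theta/2$, it fails with probability at most $e^{-\beta\theta/6}$. Otherwise it cannot fail. Since $\theta\ge1/8$, some batch is inaccurate with probability at most
\[
DT(r+1)|\cX|^{C+1}e^{-\beta/48}=\delta/2.
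\]

Now condition on the history before a round, and fix $K'$ with $|B(K')|<|W_0|/8$. Given the past, each $\xi_j(K')$ has mean at most $1/4$. By the Azuma--Hoeffding inequality, their sum reaches $r/2$ with probability at most $e^{-r/8}$. So some round is not representative with probability at most $DT|\cX|^Ce^{-r/8}\le\delta/2$.
\end{proof}

For the rest of this appendix we assume the event of Lemma~\ref{lem:event}. The remaining arguments are deterministic.

\subsection{Proof that the Certificate Is Visible}

\begin{lemma}\label{lem:weights}
In each round, line~\ref{ln:grow} increases any given weight at most $\kappa$ times. Moreover, $\|w\|_1\le\rho(1+4r)+8r\sqrt J$ throughout the round.
\end{lemma}

\begin{proof}
The probe $z_j$ survived line~\ref{ln:screen}, so $G(\{z_j\},z_j)<4$ by \eqref{eq:accurate}. Every sample whose weight is then increased contributes exactly $w_i$ to this sum. These weights therefore total less than $4$, and $\|w\|_1$, which starts at $\rho$, grows by less than $4\rho$ per probe. A weight about to be increased for the $t$th time equals $\rho^t/N$ and is less than $4$. Hence $t\le\kappa$.

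It remains to show that $\sum_i\sigma_i\le\dim V\le r$. This is clear if $V=\{0\}$. Otherwise choose a basis $y^1,\dots,y^d$ of $V$ inside the $\ell_1$ unit ball with the largest absolute determinant. By Cramer's rule, every $y\in V$ with $\|y\|_1\le1$ has coordinates in $[-1,1]$ in this basis. So $\sigma_i\le\sum_h|y^h_i|$, and summing over $i$ gives the claim.
\end{proof}

The next lemma is the central step. It bounds the number of vectors that lie in a low-dimensional space modulo $V$ and yet concentrate on nearly disjoint sets of low sensitivity.

\begin{lemma}\label{lem:rank}
Let $U\subseteq\R^N$ be a subspace of dimension at most $p+1$, let $V$ and $\sigma$ be as in \eqref{eq:sens}, and let $J=81\kappa(p+1)$. There are no vectors $b^1,\dots,b^J\in U+V$ with $\|b^j\|_1=1$ and sets $E_1,\dots,E_J\subseteq[N]$ such that every $i$ lies in at most $\kappa$ of the sets and
\[
\sum_{i\in E_j}b^j_i\ge\frac14,\qquad\sum_{i\in E_j}\sigma_i\le\frac1{8\sqrt J}\qquad\text{for all }j\in[J].
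\]
\end{lemma}

\begin{proof}
Suppose that they exist, and define the $J\times J$ matrix $Y$ by $Y_{hj}=\sum_{i\in E_h}b^j_i$. Then $\tr Y\ge J/4$. Also $|Y_{hj}|\le1$ and $\sum_h|Y_{hj}|\le\kappa$, so $\|Y\|_F^2\le\kappa J$.

Let $\mathcal N=\{\alpha\in\R^J:\sum_j\alpha_jb^j\in V\}$. This is the kernel of a linear map into $(U+V)/V$, so its codimension is at most $p+1$. For $\alpha\in\mathcal N$, the vector $y=\sum_j\alpha_jb^j$ satisfies $|y_i|\le\sigma_i\|y\|_1\le\sigma_i\|\alpha\|_1$. Hence, for every $h$,
\[
|(Y\alpha)_h|=\Big|\sum_{i\in E_h}y_i\Big|\le\frac{\|\alpha\|_1}{8\sqrt J}\le\frac{\|\alpha\|_2}{8}.
\]
Let $P$ be the orthogonal projection onto $\mathcal N$. Taking $\alpha=Pe_h$ and summing over $h$ gives $\tr(YP)\le J/8$. By the Cauchy--Schwarz inequality,
\[
\tr\big(Y(I-P)\big)\le\|Y\|_F\|I-P\|_F\le\sqrt{\kappa J(p+1)}=J/9.
\]
Thus $\tr Y\le J/8+J/9<J/4$, a contradiction.
\end{proof}

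Say that an admissible set $K^*$ \emph{covers} $z$ at level $\lambda$ if $A_{K^*}(z)\ge\lambda$. When $\rho\ge\sqrt N$, we use instead the weaker condition $M_{K^*}(z)\ge\lambda$.

\begin{lemma}\label{lem:visible}
Suppose that a round reaches line~\ref{ln:select} and that $K^*$ covers all of its probes. Then, with the weights in force at that line, $G(K^*,z_j)\ge1/4$ for at least $r/2$ indices $j$.
\end{lemma}

\begin{proof}
First let $\rho\ge\sqrt N$. From $M_{K^*}(z_j)\ge\lambda$ we get $\sum_iu_i(K^*,z_j)\ge1$. If no term exceeds its weight, then $G(K^*,z_j)\ge1$. Otherwise $u_i(K^*,z_j)>w_i$ for some $i$. Weights never decrease within a round, so by \eqref{eq:gain} this weight was increased at probe $j$. Then $w_i\ge\rho^2/N\ge1$, and again $G(K^*,z_j)\ge1$.

Now let $\rho<\sqrt N$. For each $j$ choose $x_j\in K^*$ with $\ell_{x_j}(z_j)\ge\lambda$, and define $a^j\in\R^N$ by
\[
a^j_i=\frac{\ell_{i,x_j}(z_j)-\mu_i(z_j)}{s(z_j)}.
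\]
Then $\|a^j\|_1\ge\sum_ia^j_i\ge1$. Put $b^j=a^j/\|a^j\|_1$. Its entries have a positive sum, so
\begin{equation}\label{eq:b}
\sum_i(b^j_i)_+\ge\frac12,\qquad (b^j_i)_+\le(a^j_i)_+\le u_i(K^*,z_j)\le u_i(\{z_j\},z_j).
\end{equation}
Let $E_j=\{i:b^j_i>w_i\}$, and call $j$ \emph{bad} if $\sum_{i\in E_j}b^j_i\ge1/4$. If $j$ is not bad, then \eqref{eq:b} gives
\[
G(K^*,z_j)\ge\sum_{i\notin E_j}(b^j_i)_+\ge\frac14 .
\]

To count the bad indices, fix $x\in K^*$ and consider those with $x_j=x$. We check the conditions of Lemma~\ref{lem:rank}.
\begin{itemize}
\item The vectors $b^j$ lie in $U+V$, where $U=\operatorname{span}\{(\ell_{i,x}(z))_{i\in[N]}:z\in\R^p\}$. Since the cuts are affine, $\dim U\le p+1$.
\item If $i\in E_j$, then $u_i(\{z_j\},z_j)$ exceeds the final weight $w_i$ by \eqref{eq:b}, so this weight was increased at probe $j$. By Lemma~\ref{lem:weights}, each $i$ lies in at most $\kappa$ of the sets $E_j$.
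\item By line~\ref{ln:sens}, $8\sqrt J\sigma_i\le w_i<b^j_i$ for $i\in E_j$. So $\sum_{i\in E_j}\sigma_i\le1/(8\sqrt J)$.
\end{itemize}
Hence fewer than $J$ bad indices have $x_j=x$. In total fewer than $JC\le r/2$ indices are bad.
\end{proof}

\subsection{Proof of Progress}

\begin{lemma}\label{lem:test}
If \textsc{Test}$(\lambda)$ returns true, then $f^*>\lambda-\gamma/2$. If some admissible $K^*$ covers all probes drawn during \textsc{Test}$(\lambda)$, then the test returns true.
\end{lemma}

\begin{proof}
A point deleted in line~\ref{ln:screen} has $G(\{z\},z)>1$ by \eqref{eq:accurate}, and so $f(z)>\lambda$ by \eqref{eq:gain}. Every other point outside $W$ has $f(z)\ge M_K(z)>\lambda-\gamma/2$. This proves the first statement.

For the second, suppose that the test returns false, so that all $T$ rounds are completed. We claim that in each round at least $|W_0|/8$ points of $W_0$ are deleted or have their distance $\lambda-M_K(z)$ reduced to at most $\frac{15}{16}s(z)$.

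This is clear if $|W|<|W_0|/2$ when some probe is drawn. Suppose otherwise. By Lemma~\ref{lem:visible} and \eqref{eq:accurate}, we have $\widehat G(K^*,z_j)\ge1/8$ for at least $r/2$ indices $j$. The maximizer $K'$ in line~\ref{ln:select} therefore also has $\widehat G(K',z_j)\ge1/8$ for at least $r/2$ indices. For each of them, \eqref{eq:accurate} gives $G(K',z_j)>1/16$, so $z_j\in B(K')$. Then $|B(K')|\ge|W_0|/8$ by \eqref{eq:repr}, and the claim follows from \eqref{eq:gain}.

Between rounds, define
\[
\Phi=\sum_{z\in W}\Big(1+\Big\lfloor\log_{16/15}\frac{2(\lambda-M_K(z))}{\gamma}\Big\rfloor\Big).
\]
On $W$ we have $\gamma/2\le\lambda-M_K(z)\le\Delta+2\gamma\le2^D\gamma/2$. Since $\log_{16/15}2<11$, every summand lies between $1$ and $12D$. No summand ever increases. By the claim, each round lowers $\Phi$ by at least $|W_0|/8\ge\Phi/(96D)$. After $T$ rounds,
\[
\Phi\le12D|\cZ|\Big(1-\frac1{96D}\Big)^T<1.
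\]
Thus $W=\emptyset$ and the test returns true, a contradiction.
\end{proof}

\subsection{Proof of Optimality and Cost}

The bisection interval starts with length $\Delta+2\gamma$ and ends with length at most $\gamma/2$. Initially $\lambda^-\le f^*$, and $\lambda^-$ changes only when a test returns true. So the first part of Lemma~\ref{lem:test} gives, at termination,
\begin{equation}\label{eq:final}
\lambda^+-\gamma\le\hat v\le f^*.
\end{equation}

For (ii), let $v=\min_{\cZ}A_{K^*}$, or $v=\min_{\cZ}M_{K^*}$ if $\rho\ge\sqrt N$. At any level $\lambda\le v$, the set $K^*$ covers all of $\cZ$, so the test returns true. Initially $\lambda^+>f^*\ge v$, and therefore $\lambda^+>v$ throughout. Now (ii) follows from \eqref{eq:final}.

For (i), let $K^*$ define the certificate, and suppose that $f(\hat z)>f^*+\epsilon$. Then no probe is $\epsilon$-optimal, so $K^*$ covers every probe at every level $\lambda\le f^*+\gamma$. All tests at such levels return true. Initially $\lambda^+>f^*+\gamma$, so this inequality holds throughout, contradicting \eqref{eq:final}.

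Finally, $\kappa=O(L)$, $T=O(DL)$, $J=O(pL)$, $r=O(CpL)$ and $\beta=O(CL)$. There are at most $1+DT(r+C)$ passes and $DT(r+1)$ batches, and both numbers are $O(CpL^2D^2)$ regardless of the event of Lemma~\ref{lem:event}. By Lemma~\ref{lem:weights}, each batch has size at most
\[
n=\big\lceil\beta\big(\rho(1+4r)+8r\sqrt J\big)\big\rceil=O\big(C^2pL^2(\rho+\sqrt{pL})\big).
\]
A pass costs $N$ evaluations and a batch costs at most $n|\cX|$.\qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\subsection{The Instances}

For $S\subseteq[p]$ write $x(S)=\sum_{v\in S}x_v$. Choose $z^*$ uniformly from $\cZ$. Independently, give each coordinate an independent uniform color in $[k+1]$, and let $I_1,\dots,I_{k+1}$ be the color classes. With $S$ ranging over the sets of size $p/2$, define the convex functions
\begin{align*}
\psi(x)&=\max_S\big(1-x(S)\big),\\
g(x)&=\max\Big\{\psi(x),\ \max_c\big(1-p\,x(I_c)\big)\Big\},\\
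h(x)&=\max\Big\{\max_{S:\,z^*(S)\ge1}\big(1-x(S)\big),\ \max_c\Big(1-\frac{\langle z^*,x\rangle}{k}-p\,x(I_c)\Big)\Big\}.
\end{align*}
We have $\psi=g=1$ on $\cZ$. Every $z\in\cZ$ has only $k$ nonzero coordinates, so it misses some color. Hence $h(z^*)=0$, and $h(z)\ge1/k$ for $z\ne z^*$.

Consider an instance made of $N_\psi$, $N_g$ and $N_h$ copies of these functions, where
\begin{equation}\label{eq:mix}
N_h\ge k^2N_\psi+1.
\end{equation}
Its unique optimum is $z^*$, with $f^*=N_\psi+N_g$. For each color $c$, the affine function
\[
a_c(x)=N_\psi(1-k)+N_g\big(1-p\,x(I_c)\big)+N_h\Big(1-\frac{\langle z^*,x\rangle}{k}-p\,x(I_c)\Big)
\]
is at most $f$ on $\conv\cZ$. If $z\ne z^*$ misses color $c$, then
\[
a_c(z)\ge f^*-kN_\psi+N_h/k\ge f^*+1/k.
\]
So the instance has a linear $(0,1/k)$-certificate of size $k+1$. Evaluations will always return one of the displayed pieces of $\psi$, $g$ or $h$. These take values in $[-pk,1]$ on $\cZ$, so $\Delta\le N(pk+1)\le Np^2$, and the instance belongs to the class of the theorem.

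For $x\in\conv\cZ$, let $S_x$ index the $p/2$ smallest coordinates of $x$, with ties broken by index. The \emph{default answer} at $x$ is the function $y\mapsto1-y(S_x)$. An evaluation returns the default answer whenever it is a piece of the evaluated function and attains the maximum at $x$. Otherwise it returns some fixed maximizing piece. The function $\psi$ always gives the default answer.

Fix $x$. If every color appears outside $S_x$, then
\[
p\,x(I_c)\ge p\max_{v\in S_x}x_v\ge x(S_x)\qquad\text{for all }c,
\]
so $g$ gives the default answer. This condition fails with probability at most $(k+1)(1-\frac1{k+1})^{p/2}\le\eta$. If in addition $z^*(S_x)\ge1$, then $h$ also gives the default answer. The additional condition fails with probability $\binom{p/2}{k}/\binom pk\le2^{-k}$.

\subsection{Proof of the Three Bounds}

Fix the random bits of the algorithm. Its \emph{default run} is its run on $N$ copies of $\psi$. That instance belongs to the class because all its solutions are optimal, so the default run makes at most $Q$ evaluations. The run is independent of $z^*$ and of the coloring, and it outputs $z^*$ with probability at most $1/|\cZ|\le1/6$.

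For (a), let all samples equal $h$. The default run makes at most $Q/N$ passes, so the true run differs from it with probability at most $(Q/N)(2^{-k}+\eta)$. Averaging over the random bits gives
\[
\frac23\le\frac16+\frac QN(2^{-k}+\eta),
\]
which is the stated bound.

For (c), let one uniformly random sample equal $h$, and let all the others equal $g$. Each evaluation of the default run receives a different answer with probability at most $\eta+2^{-k}/N$. As above, $Q(\eta+2^{-k}/N)\ge1/2$, which implies (c).

For (b), call sample $i$ \emph{exposed} if $h$ fails to give the default answer at some point where the default run evaluates $i$. Let $f_i=\psi$ for the exposed samples and $f_i=h$ for the others. The deterministic algorithm follows its default run on this instance, and $\E N_\psi\le Q(2^{-k}+\eta)$.

Suppose that $Q(2^{-k}+\eta)\le N/(2(k^2+1))$. By Markov's inequality, $N_\psi<N/(k^2+1)$ with probability at least $1/2$, and this inequality implies \eqref{eq:mix}. So with probability at least $1/2-1/6>0$ the instance belongs to the class and the output differs from its unique optimum. This contradicts the correctness of the algorithm.\qed

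\end{document}
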